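\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newcommand{\AlgPG}{\textsc{PresGreed}\xspace}
\newcommand{\AlgTG}{\textsc{ThresGreed}\xspace}
\newcommand{\one}{\mathbf{1}}
\newcommand{\myparagraph}[1]{\vspace{1mm}\noindent\textbf{#1}.}
\DeclareMathOperator{\score}{sc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\begin{document}

\title{Tight Approximation Guarantees for Greedy Processing of $k$-regret Minimization Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $k$-regret minimization query summarizes a $d$-dimensional dataset by $k$ points so that every user with a linear utility function finds a nearly best point among them. It is usually answered by a greedy algorithm. Zheng et al.\ stated an approximation ratio for this algorithm in terms of submodularity ratio and curvature, but their proof rests on a heuristic, and we show that the bound can fail. We replace it by guarantees that hold for every dataset. For all $k$ and $d$, the worst-case regret of the greedy algorithm is at most twice the best possible, and its approximation ratio is $1-\Theta(k^{-2/(d-1)})$ with absolute constants. For $d\le k\le d^{O(1)}$, the ratio is $\Theta(\min\{(k-d+1)/d,\,1/\sqrt d\})$, and $d+\omega(\sqrt d)$ points already guarantee $(1-o(1))/\sqrt d$. Unless P${}={}$NP, no polynomial-time algorithm improves on the order $k^{-2/(d-1)}$ in any fixed dimension $d\ge3$, or on the order $1/\sqrt d$ in high dimension. A variant attains the same guarantees on $n$ points with fewer than $n+k$ linear programs.
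\end{abstract}

\section{Introduction}

A user who must choose among many items with several attributes can inspect only a few of them, and can rarely say how the attributes should be weighted. The $k$-regret minimization query of Nanongkai et al.~\cite{Nanongkai} serves such a user. It returns $k$ points that maximize the \emph{minimum happiness ratio}, which is the fraction of the best available utility that the points offer under the least favorable linear utility function. One minus this fraction is the \emph{regret}.

The query is NP-hard for $d\ge3$~\cite{Agarwal,Cao}. The standard heuristic, also from~\cite{Nanongkai}, preselects a point with the largest first coordinate and then repeatedly adds the point that is represented worst. Zheng et al.~\cite{Zheng} call this algorithm \AlgPG. Their main theorem states that it approximates the optimal happiness within the factor
\begin{equation}\label{eq:old}
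\frac1\alpha\Big[1-\Big(1-\frac{\alpha\gamma}{k}\Big)^{k-1}\Big],
\end{equation}
where $\gamma$ is the submodularity ratio and $\alpha$ is the generalized curvature of the objective.

This bound has three shortcomings. It depends on a parameter $\gamma$ for which no positive lower bound is given. It is below $1-1/e$ whenever there are more than $d$ data points, however large $k$ is. Finally, its proof assumes, as Heuristic~1 of~\cite{Zheng}, that the worst represented point has the largest marginal gain. Without that assumption the bound is false (Lemma~\ref{le:old}).

Other algorithms do have unconditional guarantees. For $k\ge d$, \textsc{Sphere}~\cite{Xie} has happiness at least $1/d$ and regret $O(d^2k^{-2/(d-1)})$. A construction of Barvinok~\cite{Barvinok} gives happiness $1/(3\sqrt d)$ with $4d$ points. A recent rank inequality of Milo~\cite{Milo} can be applied to the greedy algorithm itself, and gives the order $1/\sqrt d$ once $k$ is of order $d\log d$.

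In this paper we analyze \AlgPG without changing it and without assumptions on the data. Let $\rho(k,d)$ be its worst-case approximation ratio.

\myparagraph{Contributions} We prove the following.
\begin{itemize}
\item \emph{Every dimension} (Theorem~\ref{thm:all}). We have $\mu^2\le\rho(k,d)\le\mu$, where $\mu$ is the optimal coherence of $k+1$ nonnegative unit vectors. In particular,
\[
\tfrac18k^{-\frac2{d-1}}\le1-\rho(k,d)\le\pi^2(k+1)^{-\frac2{d-1}}.
\]
The worst-case regret of \AlgPG is at most twice that of exhaustive search.
\item \emph{High dimension} (Theorem~\ref{thm:high}). For $d\le k\le d^{O(1)}$,
\[
\rho(k,d)=\Theta\Big(\min\Big\{\frac{k-d+1}{d},\frac1{\sqrt d}\Big\}\Big).
\]
For $d+\omega(\sqrt d)\le k\le2d$, the ratio is $(1+o(1))/\sqrt d$.
\item \emph{Acceleration} (Theorem~\ref{thm:fast}). A deterministic variant keeps these guarantees and solves fewer than $n+k$ linear programs in place of about $nk$.
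\item \emph{Optimality} (Theorems~\ref{thm:hardhigh} and~\ref{thm:hardfixed}). Unless P${}={}$NP, the orders $1/\sqrt d$ in high dimension and $k^{-2/(d-1)}$ in fixed dimension $d\ge3$ are the best possible in polynomial time.
\end{itemize}

\myparagraph{Road map} Section~\ref{sec:pre} defines the problem and examines~\eqref{eq:old}. Section~\ref{sec:alg} proves the guarantees, and Section~\ref{sec:hard} proves the matching hardness results. Section~\ref{sec:rel} discusses earlier work, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:pre}

Throughout, $d\ge2$ and $k\ge1$. We write $p[j]$ for the $j$th coordinate of $p$, $e_j$ for the $j$th unit vector, $\one$ for the all-ones vector and $p\circ q$ for the coordinatewise product. Inequalities between vectors are coordinatewise, and $[N]=\{1,\dots,N\}$.

\subsection{K-Regret Minimization}

As in~\cite{Zheng}, a dataset $D$ consists of $n$ points of $\mathbb R^d$ with positive coordinates. A \emph{utility} is a nonzero vector $u\ge0$.

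\myparagraph{Minimum happiness ratio} Put $H(\emptyset)=0$ and, for nonempty $S\subseteq D$,
\[
H(S)=\min_u\frac{\max_{q\in S}u\cdot q}{\max_{p\in D}u\cdot p}\in(0,1].
\]
The minimum is attained, since we may normalize $u\cdot\one=1$. The regret of $S$ is $1-H(S)$.

\myparagraph{Problem definition} Find a set $S^*\subseteq D$ of at most $k$ points that maximizes $H$. A set $S$ has approximation ratio $H(S)/H(S^*)$, which is at least $H(S)$. The number $\rho(k,d)$ is the infimum of this ratio for the output of \AlgPG, over all datasets in dimension $d$ and all ways of breaking ties.

\subsection{Scores and Coherence}

The \emph{score} of a point $p$ against a nonempty set $S$ is
\[
\score(p,S)=\min\Big\{\max_{q\in S}u\cdot q:\ u\ge0,\ u\cdot p=1\Big\}.
\]
It is computed by one linear program (LP) and is nondecreasing in $S$. If $q\ge\lambda p$ for some $q\in S$, then $\score(p,S)\ge\lambda$. Exchanging two minima gives
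\begin{equation}\label{eq:score}
H(S)=\min_{p\in D}\score(p,S).
\end{equation}

The \emph{nonnegative coherence} is
\[
\mu(N,d)=\min\ \max_{i\ne l}z_i\cdot z_l,
\]
where the minimum is over nonnegative Euclidean unit vectors $z_1,\dots,z_N\in\mathbb R^d$. Standard arguments for spherical codes estimate it.

\begin{lemma}\label{le:mu}
Let $\mu=\mu(k+1,d)$. Then $\mu=0$ for $k<d$, and $\mu^2\ge1/d$ for $k\ge d$. For all $k$,
\[
\tfrac14k^{-\frac2{d-1}}\le1-\mu^2\le\pi^2(k+1)^{-\frac2{d-1}}.
\]
\end{lemma}

\begin{proof}
For $k<d$, take coordinate vectors. For $k\ge d$, let $z_1,\dots,z_{k+1}$ be optimal and put $w_i=z_i\circ z_i$. The vectors $w_i-\one/d$ lie in a space of dimension $d-1$, in which at most $d$ vectors can have pairwise negative inner products~\cite{Rankin}. So $w_i\cdot w_l\ge1/d$ for some $i\ne l$. By nonnegativity, $(z_i\cdot z_l)^2\ge w_i\cdot w_l$.

A cap of angular radius $\phi\le\pi/2$ occupies the fraction
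\[
A(\phi)=\frac{\int_0^\phi\sin^{d-2}x\,dx}{2\int_0^{\pi/2}\sin^{d-2}x\,dx}
\]
of the sphere. The inequality $\sin\lambda x\ge\lambda\sin x$ with $\lambda=2\phi/\pi$ gives $A(\phi)\ge\frac12(2\phi/\pi)^{d-1}$. The substitution $\sin x=\sin\phi\sin y$, for which $dx\le\sin\phi\,dy$, gives $A(\phi)\le\frac12\sin^{d-1}\phi$.

Write $\mu=\cos\theta$ with $0<\theta\le\pi/2$. The open caps of radius $\theta/2$ around optimal vectors and their negatives are disjoint. Hence $(k+1)(\theta/\pi)^{d-1}\le1$, and the upper bound follows from $1-\mu^2\le\theta^2$. A maximal set of nonnegative unit vectors with pairwise angles greater than $\theta$ has at most $k$ members. Their closed caps of radius $\theta$ cover the nonnegative part of the sphere. Thus $2^{-d}\le\frac k2\sin^{d-1}\theta$, which is the lower bound.
\end{proof}

\subsection{Limits of Submodularity Ratio and Curvature}

Let $\Delta_S(T)=H(S\cup T)-H(S)$ and $\Delta_S(p)=\Delta_S(\{p\})$. The submodularity ratio is the largest $\gamma\le1$ such that $\sum_{p\in T\setminus S}\Delta_S(p)\ge\gamma\Delta_S(T)$ for all $S,T$. The generalized curvature is the smallest $\alpha\ge0$ such that $\Delta_{S\cup T}(p)\ge(1-\alpha)\Delta_S(p)$ whenever $p\notin S\cup T$~\cite{Bian,Zheng}. The next lemma explains why we abandon these parameters.

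\begin{lemma}\label{le:old}
(a) If $n>d$, then $\alpha=1$ and~\eqref{eq:old} is below $1-1/e$.

(b) For every $k\ge2$ and $0<\eta<1/2$, there is a dataset in dimension $k+1$ with $\gamma\ge1-2\eta$ on which \AlgPG has ratio at most $\eta/(1-\eta)$.
\end{lemma}

\begin{proof}
(a) For $x\in D$ we have $H(\{x\})=\min_j\big(x[j]/\max_{p\in D}p[j]\big)$. Two distinct points $x,x'$ attain this minimum at the same $j$, say with $x'[j]\le x[j]$. Then $\Delta_{\{x\}}(x')=0<\Delta_\emptyset(x')$, so $\alpha=1$. Finally, $(1-\gamma/k)^{k-1}>1/e$.

(b) Let $D=\{c,a_1,\dots,a_k\}$, where $c=\one$, $a_j[j]=1/(1-\eta^j)$, and the other coordinates of $a_j$ equal $\eta$. Put $\epsilon(S)=\eta^j$ for the least $j$ with $a_j\notin S$, and $\epsilon(S)=0$ if there is none. For nonempty $S$,
\[
H(S)=\begin{cases}1-\epsilon(S),&c\in S,\\ \eta(1-\epsilon(S)),&c\notin S.\end{cases}
\]
The upper bound comes from the utility $e_j$, or from $e_{k+1}$ if no $a_j$ is missing. The lower bound holds because $c\ge(1-\epsilon(S))p$ for all $p\notin S$, and $a_i\ge\eta c$ for all $i$.

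Suppose that $\Delta_S(T)>0$. If $c\in T\setminus S$, then $\Delta_S(c)\ge1-2\eta$. If $c\notin T$ and $S=\emptyset$, then $H(T)\le\eta$ and each point of $T$ gains at least $\eta(1-\eta)$. In the remaining case, $T$ contains the first $a_j$ missing from $S$, and $\Delta_S(a_j)\ge(1-\eta)\Delta_S(T)$. Hence $\gamma\ge1-2\eta$.

\AlgPG starts with $a_1$ and always adds a point of least score. While $c$ is unselected, it has score $\eta$, and every unselected $a_j$ has a smaller score. The output is therefore $\{a_1,\dots,a_k\}$, with happiness $\eta$, whereas $H(\{c\})=1-\eta$.
\end{proof}

For $k\ge2$, the expression~\eqref{eq:old} equals $\frac\gamma k\sum_{i=0}^{k-2}(1-\alpha\gamma/k)^i$ and is at least $\gamma/k$. With $k=2$ and $\eta=0.1$ it promises at least $0.4$, while the true ratio is at most $1/9$.

\section{Greedy Algorithms with Tight Guarantees}\label{sec:alg}

We first isolate the one property of the greedy sequence that we use. We then derive the two guarantees and the faster variant from it.

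\subsection{Greedy Algorithm with Preselection}

Algorithm~\ref{alg:pg} restates \AlgPG in terms of scores.

\begin{algorithm}[htb]
\footnotesize
$S\leftarrow\{q_1\}$, where $q_1\in D$ has the largest first coordinate\;
\For{$i=2,\dots,k$}{
 choose $q_i\in D$ minimizing $\score(q_i,S)$\;
 \lIf{$\score(q_i,S)\ge1$}{\Return $S$}
 $S\leftarrow S\cup\{q_i\}$\;
}
\Return $S$\;
\caption{\AlgPG$(D,k)$ \cite{Nanongkai,Zheng}}\label{alg:pg}
\end{algorithm}

\myparagraph{Chains} For $0<h<1$, an \emph{$h$-chain of length $N$} consists of positive vectors $q_1,\dots,q_N$ and nonnegative vectors $u_1,\dots,u_N$ in $\mathbb R^d$ such that
\[
u_i\cdot q_i=1,\quad u_i\cdot q_l\le h\ \ (l<i),\quad u_i\cdot q_l\le1\ \ (l>i).
\]
Its \emph{weights} are the probability vectors $w_i=u_i\circ q_i$.

\begin{lemma}\label{le:chain}
If \AlgPG returns $S$ with $h=H(S)<1$, then there is an $h$-chain of length $k+1$.
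\end{lemma}

\begin{proof}
By~\eqref{eq:score}, the algorithm has not stopped early. Run it for one more step to obtain $q_{k+1}$, and put $S_i=\{q_1,\dots,q_i\}$. Take $u_1=e_1/q_1[1]$. For $i\ge2$, let $u_i$ attain $\score(q_i,S_{i-1})$. Then $u_i\cdot q_i=1$, and by~\eqref{eq:score},
\[
\max_{l<i}u_i\cdot q_l=H(S_{i-1})\le h.
\]
Using $u_i$ in the definition of $H(S_{i-1})$ gives $H(S_{i-1})\le H(S_{i-1})/\max_{p\in D}u_i\cdot p$. Since $H(S_{i-1})>0$, we have $u_i\cdot p\le1$ for every $p\in D$.
\end{proof}

\subsection{Approximation Guarantee in Every Dimension}

The square roots of the weights of a chain form a spherical code.

\begin{lemma}\label{le:code}
Every $h$-chain of length $N$ has $h\ge\mu(N,d)^2$.
\end{lemma}

\begin{proof}
Define nonnegative unit vectors by $z_i[j]=\sqrt{w_i[j]}$. For $l<i$, the Cauchy--Schwarz inequality gives
\begin{align*}
z_i\cdot z_l&=\sum_j\sqrt{u_i[j]q_l[j]}\,\sqrt{u_l[j]q_i[j]}\\
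&\le\sqrt{(u_i\cdot q_l)(u_l\cdot q_i)}\le\sqrt h.\qedhere
\end{align*}
\end{proof}

\begin{theorem}\label{thm:all}
Let $\mu=\mu(k+1,d)$. On every dataset, the output of \AlgPG satisfies $H(S)\ge\mu^2$. Conversely, for every $\eta>0$, some dataset has $H(S^*)\le\mu+\eta$. Moreover, $\mu^2\le\rho(k,d)\le\mu$, and
\[
\tfrac18k^{-\frac2{d-1}}\le1-\rho(k,d)\le\pi^2(k+1)^{-\frac2{d-1}}.
\]
\end{theorem}

\begin{proof}
Lemmas~\ref{le:chain} and~\ref{le:code} give $H(S)\ge\mu^2$, and so $\rho\ge\mu^2$.

Let $0<\eta<1-\mu$. Perturbing an optimal code gives positive unit vectors $z_0,\dots,z_k$ with pairwise inner products at most $\mu+\eta$. Take them as the dataset. Every set of at most $k$ points omits some $z_i$, and the utility $z_i$ shows that its happiness is at most $\mu+\eta$.

To bound $\rho$, number these vectors so that $z_0[1]\ge z_1[1]\ge\dots\ge z_k[1]$, and replace $z_0$ in the dataset by $a=z_1[1]e_1+\eta z_1$. Since $a\le(1+\eta)z_1$, the set $\{z_1,\dots,z_k\}$ has happiness at least $1/(1+\eta)$. However, \AlgPG preselects $a$, so it omits some $z_i$ with $i\ge1$. We have
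\[
z_i\cdot a\le z_i[1]z_0[1]+\eta\le z_i\cdot z_0+\eta\le\mu+2\eta.
\]
The output thus has happiness at most $\mu+2\eta$, and $\eta\to0$ gives $\rho\le\mu$. The last claim follows from Lemma~\ref{le:mu} and $1-\mu\ge(1-\mu^2)/2$.
\end{proof}

Since $1-\mu^2\le2(1-\mu)$, the worst-case regret of \AlgPG is at most twice that of an exact algorithm, for every $k$ and $d$. The theorem also shows that $\rho(k,d)=0$ exactly when $k<d$.

\begin{example}
In the plane, $\mu=\cos(\pi/(2k))$. For $k=10$ this gives $0.975<\rho<0.988$, whereas~\eqref{eq:old} is below $0.613$ on every dataset with more than two points.
\end{example}

\subsection{Approximation Guarantee in High Dimension}

When $k$ is polynomial in $d$, the coherence is small and $\mu^2$ is far below $\mu$. To determine the ratio in this range, we follow the growth of the coordinatewise maximum of the selected points.

Fix an $h$-chain of length $N$. Multiplying coordinate $j$ of all $q_i$ by a positive number, and dividing coordinate $j$ of all $u_i$ by it, changes no product $u_i[j]q_l[j]$. So we may assume that $\max_iq_i[j]=1$ for every $j$. Then $u_i[j]\le1$. For $0\le i\le N$, put
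\[
M_i[j]=\max\{h,q_1[j],\dots,q_i[j]\}.
\]
This sequence is nondecreasing in $i$, from $h$ to $1$, and
\begin{equation}\label{eq:M}
q_i[j]\le M_i[j],\qquad u_i[j]\le h/M_{i-1}[j].
\end{equation}
The second inequality follows from $u_i[j]\le1$ if $M_{i-1}[j]=h$, and from $u_i\cdot q_l\le h$ for $l<i$ otherwise.

A \emph{piece} is a pair $P=(j,I)$ of a coordinate and an interval $I=\{a,\dots,b\}\subseteq[N]$. Its \emph{growth} is $g_P=M_b[j]/M_{a-1}[j]\ge1$. If pieces of one coordinate have disjoint intervals, all inside an interval of growth $G$, then
\begin{equation}\label{eq:growth}
\sum_P(g_P-1)\le\prod_Pg_P-1\le G-1.
\end{equation}

\begin{lemma}\label{le:window}
Let $W\subseteq[N]$ have $m\ge1$ elements, and let $\mathcal P$ be a family of pieces in which pieces of the same coordinate have disjoint intervals. For $P=(j,I)$, put $x_P=\sum_{i\in I\cap W}w_i[j]$. If $\sum_Px_P\ge\sigma m$ with $\sigma\ge0$, then
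\[
\sigma^2\le\Big(h^2+\frac hm\Big)\sum_{P\in\mathcal P}g_P.
\]
\end{lemma}

\begin{proof}
For $P=(j,I)$ and $l\le i$ in $I$, inequality~\eqref{eq:M} gives $u_l[j]q_i[j]\le hg_P$. Hence $w_l[j]w_i[j]\le hg_P\,u_i[j]q_l[j]$. All terms are nonnegative and the pieces are disjoint, so
\begin{align*}
\sum_P\frac{x_P^2}{g_P}
&\le h\Big(\sum_{i\in W}u_i\cdot q_i+2\sum_{l,i\in W,\ l<i}u_i\cdot q_l\Big)\\
&\le h(m+m^2h).
\end{align*}
Now apply $(\sum_Px_P)^2\le(\sum_Pg_P)(\sum_Px_P^2/g_P)$.
\end{proof}

It remains to find a window $W$ on which the total growth is close to $d$.

\begin{lemma}\label{le:high}
Let $r\ge1$ and $0<\delta<1/5$. Every $h$-chain of length $N=d+r$ satisfies
\begin{align}
h&\ge\frac1{\sqrt d}-\frac1{\lfloor\sqrt N\rfloor},\label{eq:simple}\\
h&\ge\min\Big\{\frac{\delta^3r}{8d},\ \frac{\delta^4}{256},\ \sqrt{\frac{1-5\delta}{d}}\Big\}.\label{eq:sharp}
\end{align}
\end{lemma}

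\begin{proof}
For~\eqref{eq:simple}, take $m=\lfloor\sqrt N\rfloor$ disjoint intervals of length $m$. By~\eqref{eq:growth}, their growths in one coordinate sum to at most $m+1/h$. So the $d$ pieces of some interval have total growth at most $d(1+1/(mh))$. Lemma~\ref{le:window} with $\sigma=1$ gives $1\le d(h+1/m)^2$.

For~\eqref{eq:sharp}, assume that $h\le\delta^3r/(8d)$ and $h\le\delta^4/256$. We show that $dh^2\ge1-5\delta$.

\emph{Step 1: remove one jump from each coordinate.} The \emph{pivot} $i_j$ of coordinate $j$ is the first $i$ with $M_i[j]>\sqrt h$. Let
\[
G_j^-=M_{i_j-1}[j]/h,\qquad G_j^+=1/M_{i_j}[j]
\]
be the growths before and after it. Both lie in $[1,h^{-1/2}]$. Put $\omega_j=w_{i_j}[j]$. By~\eqref{eq:M}, $\omega_jG_j^-G_j^+\le1$. Call $j$ \emph{light} if $\omega_j\le\delta$, and let $f$ be the number of light coordinates. Every other coordinate has $G_j^\pm\le1/\delta$, so
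\begin{equation}\label{eq:G}
\sum_j(G_j^-+G_j^+)\le\frac{2d}\delta+\frac{2f}{\sqrt h}.
\end{equation}

\emph{Step 2: count the indices that keep their weight.} Call $i\in[N]$ \emph{good} if $\sum_{j:\,i_j=i}\omega_j\le\delta$. An index that is not good is the pivot of a coordinate that is not light, or of at least two light coordinates. There are at most $(d-f)+f/2$ such indices. Hence the number of good indices is
\[
N'\ge r+f/2.
\]

\emph{Step 3: choose a window.} Let $m=\lceil dh/\delta\rceil$. Lemmas~\ref{le:mu} and~\ref{le:code} give $dh\ge1$, so
\begin{equation}\label{eq:m}
m\le2dh/\delta\le\delta^2r/4\le N'.
\end{equation}
Group the good indices, in order, into $T=\lfloor N'/m\rfloor\ge N'/(2m)$ windows of size $m$, and discard the rest. The windows span disjoint intervals $I_1,\dots,I_T$. In coordinate $j$, the pieces of window $t$ are the maximal intervals of $I_t\setminus\{i_j\}$. By the definition of good indices, each window satisfies the hypothesis of Lemma~\ref{le:window} with $\sigma=1-\delta$.

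Over all windows, coordinate $j$ has at most $T+1$ pieces. Applying~\eqref{eq:growth} on each side of the pivot bounds their total growth by $T+G_j^-+G_j^+$. By~\eqref{eq:G}, the pieces of some window have total growth at most
\[
d+\frac{2m}{N'}\Big(\frac{2d}\delta+\frac{2f}{\sqrt h}\Big)\le d+\frac{4md}{\delta r}+\frac{8m}{\sqrt h}.
\]
By~\eqref{eq:m}, the second term is at most $\delta d$, and the third is at most $16d\sqrt h/\delta\le\delta d$. Since $dh/m\le\delta$, Lemma~\ref{le:window} yields
\[
(1-\delta)^2\le(1+2\delta)(dh^2+\delta).
\]
Therefore $dh^2\ge(1-2\delta)^2-\delta\ge1-5\delta$.
\end{proof}

Matching examples come from set systems with small intersections.

\begin{lemma}\label{le:sets}
Suppose that $B_1,\dots,B_r\subseteq[d]$ have size $s$ and pairwise intersections of size at most $t$, where $r,s,t\ge1$. Then $\rho(d+r-1,d)\le t/s$.
\end{lemma}

\begin{proof}
We may assume that $t<s$. Fix $0<\eta<1$. For $j\in[d]$, let $a_j$ equal $1+\eta$ in coordinate $j$ and $\eta$ elsewhere. For $i\in[r]$, let $b_i$ equal $1$ on $B_i$ and $\eta$ elsewhere. These $d+r$ points form the dataset. Omitting one $a_j$ with $j\in B_1$ gives happiness at least $1/(1+\eta)$.

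\AlgPG starts with $a_1$. Since $a_1\ge\eta b_i$, every $b_i$ has score at least $\eta$. While no $b_i$ is selected, every unselected $a_j$ has score at most $\eta/(1+\eta)$. So all $a_j$ are selected first, and some $b_i$ is omitted. Under the indicator vector of $B_i$, the point $b_i$ has utility $s$, and every other point has utility at most $t+s\eta$. Let $\eta\to0$.
\end{proof}

\begin{theorem}\label{thm:high}
Let $k\ge d$ and $r=k-d+1$. On every dataset, the happiness of the output of \AlgPG is at least the right-hand sides of~\eqref{eq:simple} and~\eqref{eq:sharp}, with $N=k+1$. Moreover:
\begin{enumerate}
\item $\rho(d,d)=1/d$.
\item For every fixed integer $\nu\ge1$ and $d\le k\le d+d^\nu$,
\[
\rho(k,d)=\Theta\big(\min\{r/d,\,1/\sqrt d\}\big).
\]
\item If $r/\sqrt d\to\infty$ and $k\le2d$, then $\rho(k,d)=(1+o(1))/\sqrt d$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first claim follows from Lemmas~\ref{le:chain} and~\ref{le:high}. The lower bound in 1) follows from Theorem~\ref{thm:all} and Lemma~\ref{le:mu}. For the lower bound in 2), take $\delta=1/10$ in~\eqref{eq:sharp}. In 3) we have $d\to\infty$, and for each fixed $\delta$ the last term of~\eqref{eq:sharp} is eventually the smallest. Then let $\delta\to0$.

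For $r\le d$, Lemma~\ref{le:sets} with disjoint sets and $t=1$ gives $\rho\le1/\lfloor d/r\rfloor\le2r/d$. In particular, $\rho(d,d)\le1/d$.

Next let $Q$ be the least prime above $\sqrt d$, and let $s=\lfloor d/Q\rfloor<Q$. By the prime number theorem, $s=(1-o(1))\sqrt d$. Following~\cite{Kautz}, fix $s$ elements of $\mathbb F_Q$ and take the graphs over them of all polynomials of degree less than $2\nu$. These are $Q^{2\nu}\ge d^\nu+1\ge r$ sets of size $s$ in a universe of size $sQ\le d$. Any two share at most $2\nu-1$ elements. Lemma~\ref{le:sets} gives $\rho\le(2\nu-1+o(1))/\sqrt d$. This completes 2), and with $\nu=1$ it completes 3).
\end{proof}

Thus \AlgPG reaches the order $1/\sqrt d$ exactly when it is given $\Omega(\sqrt d)$ points beyond the first $d$.

\subsection{Accelerated Processing via a Threshold}

\AlgPG solves about $n$ LPs in each iteration, and Zheng et al.~\cite{Zheng} reduce this cost by sampling. Our analysis allows a deterministic reduction, because any sufficiently unhappy utility extends a chain.

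Call $\tau\in(0,1)$ \emph{admissible} if every $h$-chain of length $k+1$ has $h\ge\tau$. By Lemmas~\ref{le:mu}, \ref{le:code} and~\ref{le:high}, each happiness guarantee proved above is admissible whenever it is positive, as is any smaller positive number.

\begin{algorithm}[htb]
\footnotesize
$S\leftarrow\{q_1\}$, where $q_1\in D$ has the largest first coordinate\;
\ForEach{$p\in D$}{
 \While{$\score(p,S)<\tau$}{
  let $u$ be an optimal solution of this LP\;
  add to $S$ a point $q\in D$ maximizing $u\cdot q$\;
 }
}
\Return $S$\;
\caption{\AlgTG$(D,\tau)$}\label{alg:tg}
\end{algorithm}

\begin{theorem}\label{thm:fast}
For admissible $\tau$, \AlgTG (Algorithm~\ref{alg:tg}) returns at most $k$ points with $H(S)\ge\tau$. It solves at most $n+k-1$ LPs and uses $O(nkd)$ further arithmetic operations.
\end{theorem}

\begin{proof}
When $q$ is added, rescale $u$ so that $u\cdot q=1$. Then every point of $D$ has utility at most $1$, and every previously selected point has utility below $\tau\,u\cdot p\le\tau$. If $k+1$ points were selected, these utilities and $u_1=e_1/q_1[1]$ would give an $h$-chain with $h<\tau$. Hence $|S|\le k$.

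Each LP either adds a point or ends the loop for one $p$, which gives the cost bounds. Scores never decrease, so all are at least $\tau$ at the end. Now apply~\eqref{eq:score}.
\end{proof}

\section{Optimality of the Guarantees}\label{sec:hard}

We now compare \AlgPG with all polynomial-time algorithms. Inputs are rational. By~\eqref{eq:score}, the happiness of any output can be computed in polynomial time.

\subsection{High Dimension}

\begin{theorem}\label{thm:hardhigh}
Fix an integer $\nu\ge1$ and a polynomial-time computable budget $k(d)$ with $d\le k(d)\le d^\nu$. Unless P${}={}$NP, no polynomial-time algorithm has approximation ratio at least $22\nu/\sqrt d$ on all instances with $k=k(d)$ and $d$ sufficiently large.
\end{theorem}

\begin{proof}
It is NP-complete to decide whether $m$ members of a given family of triples cover $[3m]$~\cite{Garey}. We may assume that $m$ is large and that every element lies in a triple. Choose a prime $3m\le Q\le6m$, and put $d=Q^2$ and $k=k(d)$. Add the singletons $\{i\}$ with $3m<i\le k+2m$ to the family. The instance is positive exactly when $k$ members of the new family cover $[k+2m]$.

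There are $Q^{2\nu+1}\ge k+2m$ polynomials of degree at most $2\nu$ over $\mathbb F_Q$. Let $z_1,\dots,z_{k+2m}\in\{0,1\}^d$ be the indicators of the graphs of distinct ones. Then $z_i\cdot z_i=Q$, and $z_i\cdot z_l\le2\nu$ for $i\ne l$. For each member $B$ of the family, create the data point $\one/Q+\sum_{i\in B}z_i$.

If $S$ corresponds to a cover, every data point is at most the sum of three or fewer points of $S$, so $H(S)\ge1/3$. If $S$ leaves $i$ uncovered, then under the utility $z_i$ every selected point has value at most $1+6\nu$, while some data point has value at least $Q$. So $H(S)\le7\nu/\sqrt d$. The ratio $22\nu/\sqrt d$ distinguishes the two cases.
\end{proof}

Hence \AlgPG is optimal up to a constant factor for $d+\sqrt d\le k\le d^{O(1)}$. In the remaining window $d\le k<d+\sqrt d$, a different preselection attains the same order. It is a diagonal version of the John ellipsoid argument used in~\cite[Lemma~3.1]{Barvinok}.

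\begin{lemma}\label{le:john}
A set of at most $d$ points with $H(S)\ge1/\sqrt{2d}$ can be computed in polynomial time.
\end{lemma}

\begin{proof}
Let $x^*$ maximize $\sum_j\ln x[j]$ over the convex hull $C$ of $\{p\circ p:p\in D\}$. First-order optimality gives $\sum_jx[j]/x^*[j]\le d$ for all $x\in C$. By the ellipsoid method~\cite{GLS}, compute $x\in C$ whose objective is within $1/8$ of the optimum. The numbers $y_j=x[j]/x^*[j]$ satisfy $\sum_j(y_j-1-\ln y_j)\le1/8$. Every term is nonnegative, so $y_j\ge1/2$.

Maximize $t\ge0$ subject to $\sum_p\lambda_p\,p\circ p\ge tx$, $\sum_p\lambda_p=1$ and $\lambda\ge0$. This LP has $d+1$ rows and optimum $t\ge1$. So in a basic optimal solution, the support $S$ of $\lambda$ has at most $d$ points. For every utility $u$ and every $p\in D$, nonnegativity and the Cauchy--Schwarz inequality give
\[
\max_{q\in S}(u\cdot q)^2\ge\frac12\sum_ju[j]^2x^*[j]\ge\frac{(u\cdot p)^2}{2d}.\qedhere
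\]
\end{proof}

Unless P${}={}$NP, the best polynomial-time ratio is therefore $\Theta(1/\sqrt d)$ throughout $d\le k\le d^{O(1)}$.

\subsection{Fixed Dimension}

We use two known facts. Satisfiability is NP-complete for formulas with a planar variable--clause graph in which each clause has two or three literals and each variable occurs in at most three clauses~\cite{Dahlhaus}. A planar graph of maximum degree at most four can be drawn in polynomial time on a grid of polynomial size, with vertices at grid points and edges as internally disjoint grid paths that avoid other vertices~\cite{Tamassia}.

\begin{theorem}\label{thm:hardfixed}
For every fixed $d\ge3$ there is $c_d>0$ such that, unless P${}={}$NP, no polynomial-time algorithm has approximation ratio at least $1-c_dk^{-2/(d-1)}$ on all inputs $(D,k)$ in dimension $d$.
\end{theorem}

\begin{proof}
\emph{Step 1: a covering problem.} Draw the graph of such a formula on the grid. Call the grid points of the drawing \emph{nodes} and its unit segments \emph{links}. Each node has at most three incident links. Its \emph{options} are the following sets of incident links.
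\begin{itemize}
\item A variable takes the links that start the paths of its positive occurrences, or those of its negative occurrences.
\item A clause takes all of its links but one.
\item An inner node of a path takes one of its two links.
\end{itemize}
A path has one more link than it has inner nodes. So its links can all be covered exactly when one of its two ends covers a link of it. It follows that the formula is satisfiable exactly when one option per node can be chosen so as to cover all links.

\emph{Step 2: the dataset.} Apply the map $(a,b)\mapsto(a+b,a-b)$, translate by an integer vector, and append $d-3$ coordinates equal to $1$. The nodes become interior points of $X=\{0,\dots,m\}^{d-1}$, with $m$ polynomially bounded. Each link becomes a diagonal of a unit square, whose other two corners are not nodes, by parity. The \emph{center} $c$ of a link has the first two coordinates of its midpoint, and all others equal to $3/2$. It is the center of a unit cube of $X$, and the only nodes among the corners of this cube are the two ends of the link.

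Let $o$ be an option of a node $x$. In the first two coordinates, the centers of the links at $x$ are among the four points $(x[1]\pm\frac12,x[2]\pm\frac12)$. Choose three of these points that include all those centers. Let $\ell_o$ be the affine function of the first two coordinates that equals $1$ at the centers of the links in $o$ and $0$ at the rest of the three points. Give every other $x\in X$ a single empty option, with $\ell_o=0$. In all cases the two slopes of $\ell_o$ lie in $\{0,\pm1\}$ and $\ell_o(x)\in[0,1]$. Hence $\ell_o$ is $1$-Lipschitz for $\|\cdot\|_1$, and
\begin{equation}\label{eq:ell}
-2t\le\ell_o(y)\le1+2t,\qquad t=\|y-x\|_\infty.
\end{equation}

For each option $o$ of each $x\in X$, and for each center $c$, define
\begin{align*}
f_o(y)&=\ell_o(y)-12\|y-x\|_2^2,\\
f_c(y)&=6-3(d-1)-12\|y-c\|_2^2.
\end{align*}
For each of these functions $f$, the sum $12\|y\|_2^2+f(y)$ is affine. Let $B=O_d(m^2)$ be an integer that bounds all these sums in absolute value on the simplex $Y=\{y\ge0:\sum_jy[j]\le(d-1)m\}$. The data point of $f$ lists the values of
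\begin{equation}\label{eq:util}
100B+12\|y\|_2^2+f(y)
\end{equation}
at the $d$ vertices of $Y$. A utility with $u\cdot\one=1$ is the vector of barycentric coordinates of some $y\in Y$, and its value on this data point is~\eqref{eq:util}. Identifying data points with their functions, put
\[
E(S)=\max_{y\in Y}\Big(\max_{f\in D}f(y)-\max_{f\in S}f(y)\Big).
\]
Since~\eqref{eq:util} lies in $[99B,101B]$,
\begin{equation}\label{eq:E}
\frac{E(S)}{101B}\le1-H(S)\le\frac{E(S)}{99B}.
\end{equation}
Set $k=|X|=(m+1)^{d-1}$.

\emph{Step 3: satisfiable formulas.} Let $S$ contain one option for each $x\in X$, chosen to cover all links. Fix $y\in Y$ and a function of $D$ that is largest at $y$.

Suppose that it is $f_o$, for an option of $x$. If $x$ is not a node, then $f_o\in S$. If $x$ is a node, then $t=\|y-x\|_\infty\le1$. Otherwise, move $x$ one grid step toward $y$ in a coordinate attaining $t$. This lowers the squared distance by $2t-1>t$, so by~\eqref{eq:ell} any option of the new point exceeds $f_o(y)$ by at least $12t-1-4t>0$, a contradiction. By~\eqref{eq:ell} again, the selected option of $x$ is within $5$ of $f_o(y)$.

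Suppose that it is $f_c$, and let $t=\|y-c\|_1$. For the selected option $o$ of a corner $x$ of the cube around $c$,
\[
f_o(y)-f_c(y)=24(x-c)\cdot(y-c)+\ell_o(y)-6.
\]
At a corner nearest to $y$, this is at least $11t-6$, because $\ell_o(c)\ge0$. At a corner that covers the link, it is at least $-13t-5$, because $\ell_o(c)=1$. The larger of the two bounds is at least $11/24-6$. Hence $E(S)<5.6$.

\emph{Step 4: unsatisfiable formulas.} Let $1\le|S|\le k$. Suppose first that $S$ contains no option of some $x\in X$. At $y=x$, the options of $x$ have value at least $0$. All other options have value at most $-9$ by~\eqref{eq:ell}, and $f_c(x)\le6-6(d-1)\le-6$ for every $c$. So $E(S)\ge6$.

Otherwise, $S$ consists of exactly one option for each $x$, and some link is uncovered. Let $c$ be its center. The selected options of the corners of its cube have value $-3(d-1)$ at $c$. Any other $x$ has $t=\|x-c\|_\infty\ge3/2$, so its options have value at most
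\[
1+2t-12t^2-3(d-2)\le-3(d-1)
\]
at $c$. Since $f_c(c)=6-3(d-1)$, again $E(S)\ge6$.

By~\eqref{eq:E}, the optimal regret is below $0.057/B$ for satisfiable formulas and above $0.059/B$ for unsatisfiable ones. An approximation ratio of $1-0.002/B$ distinguishes the two cases, and $B=O_d(k^{2/(d-1)})$.
\end{proof}

\section{Related Work}\label{sec:rel}

Nanongkai et al.~\cite{Nanongkai} introduced the query, the greedy algorithm and the LP for scores. Cao et al.~\cite{Cao} and Agarwal et al.~\cite{Agarwal} obtained regret $O_d(k^{-2/(d-1)})$ from $\epsilon$-kernels, and Xie et al.~\cite{Xie} obtained it with \textsc{Sphere}. Lower bounds from points on a sphere also go back to these works. Luenam et al.~\cite{Luenam} showed that happiness has no finite approximation factor when the dimension is unrestricted, unless P${}={}$NP, and gave approximation schemes in fixed dimension. Section~\ref{sec:hard} determines the order of approximability for $d\le k\le d^{O(1)}$, and the accuracy attainable as a function of $k$ in fixed dimension. Bicriteria algorithms, such as that of~\cite{Fair}, may return more than $k$ points. The analysis of Zheng et al.~\cite{Zheng} adapts a theorem of Bian et al.~\cite{Bian} on the greedy rule that maximizes marginal gain. Lemma~\ref{le:old} does not affect that theorem.

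In convex geometry, the exponent $2/(d-1)$ is known for adaptive refinement of polytopes~\cite{Efremov}, with constants that depend on the dimension and the body. See~\cite{Lammel} for multiobjective versions. Nasz\'odi et al.~\cite{NNR} proved that polytopes with this rate and an absolute constant exist. What is new in Theorem~\ref{thm:all} is that the greedy selection is within a factor two of the minimax regret for every $k$ and $d$, together with the two-sided bound on its approximation ratio. The map $q\mapsto\sqrt{u\circ q}$ in Lemma~\ref{le:code} is familiar from Banach lattices, where it arises from Lozanovskii's factorization and was used by Odell and Schlumprecht~\cite{Odell}. The step of \AlgTG that optimizes a violated utility is that of dual Benson algorithms~\cite{Ehrgott}.

The closest works in high dimension are those of Barvinok~\cite{Barvinok}, Indyk et al.~\cite{Indyk} and Milo~\cite{Milo}. Barvinok's $4d$ points are obtained by spectral sparsification of a John decomposition. The other two bound the length of a greedy sequence through the rank of a nearly triangular matrix, and our chains are the nonnegative case of such sequences. Applied to a chain of length $N$, inequality~(3) of~\cite{Milo} gives $h\ge(1-o(1))/\sqrt d$ when $N=\omega(d\log d)$. Milo's examples show that the logarithm cannot be removed for signed vectors. Lemma~\ref{le:high} uses nonnegativity to reach the same bound at length $d+\omega(\sqrt d)$, and Lemma~\ref{le:sets} shows that length $d+o(\sqrt d)$ does not suffice.

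\section{Conclusion}\label{sec:conc}

We have replaced the submodularity-based bound for \AlgPG by guarantees that hold for every dataset. They determine its loss $1-\rho(k,d)$ within a factor two for all $k$ and $d$, and its ratio within a constant factor whenever $k$ is polynomial in $d$. Unless P${}={}$NP, its loss has the optimal order in every fixed dimension $d\ge3$, and its ratio has the optimal order for $d+\sqrt d\le k\le d^{O(1)}$. We have not determined the exact constant in the loss, nor the order of $\rho(k,d)$ itself when $k$ is superpolynomial but subexponential in $d$.

\end{document}
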